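\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DI}{D_{\mathrm{PDI}}}
\newcommand{\DD}{D_{\mathrm{PDD}}}
\newcommand{\rmax}{r_{\max}}

\begin{document}
\title{Optimal Generative Adversarial Privacy Beyond Additive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In generative adversarial privacy, a privatizer distorts public data so that an adversary cannot guess a correlated private variable. Huang, Kairouz, Chen, Sankar, and Rajagopal solved this game for binary data. For the binary Gaussian mixture, they solved it among mechanisms that add Gaussian noise. We study the game over all mechanisms. When the privatizer sees only the public variable and the variances are equal, we find the optimal mechanism on an explicit range of privacy levels. It is unique and deterministic, leaves the data outside an interval unchanged, and merges the points inside in groups of three. The range fills the whole tradeoff curve as the components separate, and it always contains half of the curve for equal priors. At every privacy level we determine the optimal distortion within a factor of $2$, or $4/\pi$ for equal priors. When the privatizer also sees the private variable, we solve the scalar game for all priors, variances, and privacy levels. In every dimension and for every common covariance, lowering the adversary's accuracy by a small amount $r$ costs distortion of order $r^{3/2}$ and $r^{5/2}$ in the two settings, with constants that we compute. Additive noise of any law needs order $r$ and $r^2$ at least. We also extend the binary solution to finite alphabets.

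\textbf{Keywords-} Generative Adversarial Privacy; Error Probability Games; Gaussian Mixtures; Optimal Transport; Privacy-Utility Tradeoff
\end{abstract}

\section{Introduction}

A published measurement can reveal an attribute that was never meant to be published. A data holder who knows how the two are related can alter the measurement before releasing it. The basic question is how little alteration suffices for a given level of protection.

\textbf{Generative adversarial privacy.} Huang \textit{et al.} \cite{huang} pose this question as a game called generative adversarial privacy (GAP). A privatizer turns a public variable $X$ into $\hat X$ under a distortion budget, and a maximum \textit{a posteriori} (MAP) adversary guesses the private variable $Y$ from $\hat X$. A private-data dependent (PDD) mechanism may use both $X$ and $Y$. A private-data independent (PDI) mechanism may use only $X$. The solution of the game is the benchmark against which learned mechanisms are judged.

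\textbf{The restriction to noise adding.} Theorem 1 of \cite{huang} finds the best PDI mechanism when $X$ and $Y$ are bits linked by a symmetric channel. For Gaussian mixtures, Theorems 2--4 of \cite{huang} optimize only over shifts and added Gaussian noise. Such mechanisms spend much of the budget on records far from the decision boundary, which remain easy to classify. We show that this loses an unbounded factor, and we identify the optimal mechanisms.

\subsection{Our Contributions}
Our main result, Theorem \ref{thm:pdi}, solves the PDI game for the equal-variance Gaussian mixture over all mechanisms, for any prior, on an explicit range of privacy levels. For the first Gaussian dataset of \cite{huang}, this range covers all accuracies from the unprotected $0.9987$ down to $0.507$, where $0.5$ is perfect privacy. Outside the range we do not find the exact optimum, but Theorem \ref{thm:bounds} gives it within a factor of $2$, or $4/\pi$ for equal priors.

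Theorem \ref{thm:pdd} solves the scalar PDD game completely. It includes unequal variances, which \cite{huang} treats by a numerical search over noise parameters. Theorem \ref{thm:vector} gives the sharp small-distortion law for vector data. Theorems \ref{thm:hpdd} and \ref{thm:hpdi} give closed forms on finite alphabets, which contain the tradeoff in Theorem 1 of \cite{huang}.

\subsection{Related Work}
Kairouz \textit{et al.} \cite{kairouz} extend the Gaussian analysis of \cite{huang} to vectors, still with additive Gaussian noise. Shamai and Verd\'u \cite{shamai} find the worst additive noise for a two-point input. For discrete data, Asoodeh \textit{et al.} \cite{asoodeh} study the tradeoff between two guessing probabilities and solve its binary case, and Rassouli and G\"und\"uz \cite{rassouli} reduce perfect privacy to a linear program. The truncation behind Theorem \ref{thm:hpdd} is familiar from the smoothing of min-entropy \cite{renner}.

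The closest work is on fair regression. When $Y$ is available, averaging quantiles is the cheapest way to make the output independent of $Y$ \cite{chzhen,legouic}. When it is not, Divol and Gaucher \cite{divol} reduce the problem to optimal transport. They also show that the optimum can be assembled from threshold rules \emph{if} their decision sets are nested, a notion due to Chiappori, McCann, and Pass \cite{chiappori}. Generali Lince \textit{et al.} \cite{lince} extend the reduction to a total variation penalty, which corresponds to a MAP adversary when the priors are equal. They show that each record is either merged with others or left alone, and they solve the transport problem numerically. Their theorems assume that the prediction and the posterior jointly put no mass on any graph. In the scalar PDI problem this pair lies entirely on a graph.

We take the nested construction from \cite{divol,chiappori}, and the pairing cost in Lemma \ref{lem:dual} is the one in \cite{lince}. That merged points should be collinear goes back to Rayo and Segal \cite{rayo}. What is new in Theorem \ref{thm:pdi} is the identification of the records to be altered and a proof that nestedness holds for Gaussian mixtures.

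The PDD problem is a partial transport problem \cite{caffarelli} and is close to Wasserstein robust testing \cite{xie}. We solve it by applying quantile averaging on suitable intervals. Gaussian tests under a hard bound on each perturbation, in place of an average bound, are solved in \cite{bhagoji,pydi}. Our proofs do not rely on the theorems of these papers.

\subsection{Outline}
Section \ref{sec:model} sets up the game. Section \ref{sec:finite} treats finite alphabets and Section \ref{sec:gauss} treats Gaussian mixtures. Section \ref{sec:end} lists what remains open. The longer proofs are in the Appendix.

\section{Generative Adversarial Privacy Model}\label{sec:model}

\subsection{Formulation}
A mechanism $g$ is a Markov kernel from $(X,Y)$ to an output $\hat X$ in the alphabet of $X$. Every mechanism counts as PDD, and $g$ is PDI if $Y\to X\to\hat X$ is a Markov chain. The adversary's accuracy is $P_{\rm d}(g)=\max_hP(h(\hat X)=Y)$. Let $P_0$ be its value when $\hat X=X$. We call $P_0-P_{\rm d}(g)$ the \emph{gain} of $g$. It is at most $\rmax=P_0-\max_yP(Y=y)$, and we assume $\rmax>0$.

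For $0\le r\le\rmax$, let $\DD(r)$ and $\DI(r)$ be the infima of $\E\,d(\hat X,X)$ over PDD and PDI mechanisms with gain at least $r$. These are the tradeoff curves of \cite{huang}, read along the other axis.

For $Y\in\{0,1\}$, let $f_y(x)$ be the joint density or mass function of $(X,Y)$ at $(x,y)$, and put
\[
S=2Y-1,\qquad f=f_0+f_1,\qquad \Delta=f_1-f_0,\qquad \eta(x)=\frac{\Delta(x)}{f(x)}=\E[S\mid X=x].
\]
Then $2P_{\rm d}(g)-1$ equals $V(g):=\E\,|\E[S\mid\hat X]|$. Gain $r$ means $V(g)=V_0-2r$, where $V_0=\int|\Delta|$. Also $\rmax=\min\{\int\Delta_+,\int\Delta_-\}$.

\subsection{An Optimality Criterion}
We use the following form of weak duality for squared error.

\begin{Proposition}\label{prop:cert}
Let $A=S$ in the PDD class and $A=\eta(X)$ in the PDI class. Let $g^*$ belong to the class and have output $\hat X^*$, gain $r$, and finite distortion. Suppose that a measurable $H$ with $|H|\le\lambda$ satisfies $\E[SH(\hat X^*)]=\lambda V(g^*)$, and that $\hat X^*$ is almost surely the unique minimizer of $z\mapsto(z-X)^2+AH(z)$. Then $g^*$ is the almost surely unique optimal mechanism of the class for gain $r$.
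\end{Proposition}
\begin{proof}
If $g$ is in the class and has gain at least $r$, then $\E[AH(\hat X)]=\E[SH(\hat X)]\le\lambda V(g^*)$. Hence
\[
\E(\hat X-X)^2+\lambda V(g^*)\ge\E[(\hat X-X)^2+AH(\hat X)]\ge\E(\hat X^*-X)^2+\lambda V(g^*).
\]
Equality forces $\hat X=\hat X^*$ almost surely.
\end{proof}

\section{Finite Data Model}\label{sec:finite}
In this section $X$ takes finitely many values and the distortion is $P(\hat X\ne X)$.

\subsection{PDD Privacy Mechanism}
Let $Y$ take finitely many values. Let $p_j(x)$ be the $j$th largest of the numbers $P(X=x,Y=y)$ as $y$ varies, and put $A_j=\sum_xp_j(x)$. Thus $A_1=P_0$.

\begin{Theorem}\label{thm:hpdd}
For $0\le r\le\rmax$, we have $\DD(r)=\sum_j(A_j-P_0+r)_+$.
\end{Theorem}

\textit{Remark:} For binary $Y$, the best accuracy under budget $D$ is therefore $P_0-\min\{D,\rmax\}$. This solves in closed form the linear program in Section 3.1.1 of \cite{huang}.

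\subsection{PDI Privacy Mechanism}
Let $Y$ be binary, and put $R(D)=\max\{\E[\phi(X)|\eta(X)|]:0\le\phi\le1,\ \E\phi(X)\le D\}$. The maximum is attained by selecting the records with the largest $|\eta|$ until their mass reaches $D$.

\begin{Theorem}\label{thm:hpdi}
The least accuracy of a PDI mechanism with distortion at most $D$ is $P_0-\min\{R(D),\rmax\}$.
\end{Theorem}

Both theorems are proved in Appendix \ref{app:finite}.

\textit{Remark:} If $Y=X\oplus N$ with $N\sim\mathrm{Bernoulli}(q)$ independent of $X$, then $|\eta|=|1-2q|$ and $R(D)=|1-2q|D$ for $D\le1$. This is the tradeoff in Theorem 1 of \cite{huang}.

\section{Binary Gaussian Mixture Model}\label{sec:gauss}
Now let $P(Y=1)=\tilde p\in(0,1)$, $X|Y=0\sim\mathcal N(-\mu,\sigma_0^2)$, and $X|Y=1\sim\mathcal N(\mu,\sigma_1^2)$ with $\mu\ge0$. The distortion is $\E(\hat X-X)^2$.

A \emph{crossing} is a point where $\Delta$ changes sign. There is one if $\sigma_0=\sigma_1$, and there are two otherwise. The \emph{window} of mass $\rho$ at a crossing $c$ is the interval $W_c(\rho)=(a,b)$ that contains $c$, contains no other crossing, and satisfies
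\[
\int_a^c|\Delta|=\int_c^b|\Delta|=\rho .
\]
Given $X\in W_c(\rho)$, the variable $Y$ is uniform. A mechanism \emph{hides} a family of disjoint windows if it is the identity outside them, and maps each window into itself with output independent of $Y$ given that $X$ is in that window. Then $V(g)$ is the integral of $|\Delta|$ outside the windows, so the gain is the sum of their masses.

\subsection{PDI Privacy Mechanism}\label{sec:pdi}
Let $\sigma_0=\sigma_1=\sigma$, and put $m=\mu/\sigma$, $k=\mu/\sigma^2$, and $\theta=\frac12\ln\frac{\tilde p}{1-\tilde p}$. In this subsection we replace $X$ by $kX+\theta$, which multiplies all distortions by $k^2$. In these units the crossing is $0$ and
\begin{equation}\label{eq:units}
\eta(x)=\tanh x,\qquad \Delta(x)\propto e^{-(x-\theta)^2/(2m^2)}\sinh x .
\end{equation}
Write $W=W_0(r)=(a,b)$, $\Psi(x)=\int_0^x\Delta$, and $\psi(x)=(\sinh x)/x$. For $u>0$, let $\tau(u)$ be the unique positive solution of $\psi(u+\tau)\cosh\tau=\cosh u$. Geometrically, the tangent to the graph of $\tanh$ at $-\tau(u)$ passes through $(u,\tanh u)$. We call $r\in(0,\rmax)$ \emph{admissible} if
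\begin{equation}\label{eq:adm}
|\Delta(v)|\le|\Delta(u)|\quad\text{whenever } u,v\in W,\ uv<0,\ |v|\le\tau(|u|).
\end{equation}
If $r$ is admissible, then so is every smaller positive gain. Finally, put
\[
z_+=\min_{\kappa\in\mathbb R}\max_{a\le x\le b}(x-\kappa\tanh x),\qquad z_-=\max_{\kappa\in\mathbb R}\min_{a\le x\le b}(x-\kappa\tanh x).
\]

\begin{Theorem}\label{thm:pdi}
Let $r$ be admissible. Then $a<z_-<0<z_+<b$, and the following hold.
\begin{itemize}
\item[(a)] For each $z\in(z_-,z_+)$ there is a unique $\kappa=\kappa(z)$ such that the equation $x-z=\kappa\tanh x$ has three roots $x_1<x_2<x_3$ in $W$ with
\[
\Psi(x_1)-\Psi(x_2)+\Psi(x_3)=r .
\]
\item[(b)] With finitely many exceptions, each $x\in W$ is one of these roots for exactly one $z$, denoted by $Z(x)$.
\item[(c)] The almost surely unique optimal PDI mechanism for gain $r$ releases $Z(X)$ if $X\in W$ and $X$ otherwise. Hence
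\[
\DI(r)=\int_a^b(x-Z(x))^2f(x)\,dx .
\]
\end{itemize}
\end{Theorem}

\textit{Proof sketch:} View the records as points of the curve $(x,\tanh x)$. Through each $(z,0)$ there is one line that cuts the window into two parts on which $Y$ is uniform. An inequality for three collinear points of the curve shows that these cuts are nested. Integrating $\kappa$ gives a function $H$ for Proposition \ref{prop:cert}. The full proof is in Appendix \ref{app:pdi}.

\begin{Proposition}\label{prop:range}
Let $r_*$ be the supremum of the admissible gains.
\begin{itemize}
\item[(a)] Always $r_*>0$. For fixed $\tilde p$, we have $r_*/\rmax\to1$ as $m\to\infty$.
\item[(b)] If $\tilde p=\frac12$, then for every $m$ all $r\in(0,\rmax/2]$ are admissible.
\item[(c)] If $\tilde p=\frac12$ and $m=3$, then all $r>0$ with $P_0-r\ge0.507$ are admissible.
\end{itemize}
\end{Proposition}

The proof is in Appendix \ref{app:range}. Some restriction on $r$ is needed, since the remark ending Appendix \ref{app:pdi} shows that Theorem \ref{thm:pdi}(b) fails near $\rmax$ for equal priors. The next theorem has no restriction.

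\begin{Theorem}\label{thm:bounds}
Let $C(r)=\int_Wx^2f(x)\,dx$ be the distortion of replacing every $X\in W$ by $0$. For all $0<r\le\rmax$,
\[
\tfrac12C(r)\le\DI(r)\le C(r).
\]
If $\tilde p=\frac12$, the factor $\frac12$ can be replaced by $\frac\pi4$. Moreover, $\DI(r)/C(r)\to1$ as $r\to0$.
\end{Theorem}

The proof is in Appendix \ref{app:bounds}.

\subsection{PDD Privacy Mechanism}
We return to the original units and allow any variances. Put $F_y(x)=\int_{-\infty}^xf_y$. On a window $W_c(\rho)=(a,b)$, define the increasing bijection
\[
T(x)=F_1^{-1}\big(F_0(x)-F_0(a)+F_1(a)\big)
\]
of the window onto itself, and put
\[
E_c(\rho)=\frac12\int_a^b(T(x)-x)^2f_0(x)\,dx,\qquad \lambda_c(\rho)=\frac12\int_a^b|T(x)-x|\,dx .
\]

\begin{Theorem}\label{thm:pdd}
Let $0<r<\rmax$. If there is one crossing $c$, put $r_c=r$. If there are two crossings $c,c'$, there is a unique split $r=r_c+r_{c'}$ with $\lambda_c(r_c)=\lambda_{c'}(r_{c'})$. Define $T$ as above on the windows $W_c(r_c)$ and as the identity elsewhere. The almost surely unique optimal PDD mechanism for gain $r$ is
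\[
\hat X=\frac{X+T(X)}2\quad\text{if }Y=0,\qquad \hat X=\frac{X+T^{-1}(X)}2\quad\text{if }Y=1,
\]
and $\DD(r)=\sum_cE_c(r_c)$. As $r\uparrow\rmax$ the masses $r_c$ increase to limits. With these limits, the same formulas give $\DD(\rmax)$ and a mechanism attaining it.
\end{Theorem}

The proof is in Appendix \ref{app:pdd}.

\subsection{Vector Data and the Cost of Noise Adding}
Let $X|Y\sim\mathcal N(S\mu,\Sigma)$ in $\mathbb R^d$, with $\mu\ne0$, $\Sigma$ positive definite, and distortion $\E\|\hat X-X\|^2$. Put $k=\|\Sigma^{-1}\mu\|$, $w=\Sigma^{-1}\mu/k$, and $X_w=w^\top X$. Let $c$ be the crossing of the scalar mixture $(X_w,Y)$, and let $f_*$ be the density of $X_w$ at $c$.

\begin{Theorem}\label{thm:vector}
If $\mu$ is an eigenvector of $\Sigma$, then $\DI$ and $\DD$ are the same for $X$ as for $X_w$. For every $\Sigma$, as $r\to0$,
\[
\DI(r)\sim\frac23f_*\Big(\frac{2r}{kf_*}\Big)^{3/2},\qquad \DD(r)\sim\frac4{15}k^2f_*\Big(\frac{2r}{kf_*}\Big)^{5/2}.
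\]
In contrast, there is a constant $K>0$, depending only on the model, with the following property. A mechanism $\hat X=X+N$ with gain $r>0$ has distortion at least $r/K$ if $N$ is independent of $(X,Y)$, and at least $r^2/K$ if $N$ is independent of $X$ given $Y$.
\end{Theorem}

The proof is in Appendix \ref{app:vector}. In each class, noise adding thus loses a factor of order at least $r^{-1/2}$, whatever the law of the noise.

\subsection{Illustration of Results}
Table \ref{tab} uses Dataset 1 of \cite{huang}, where $\mu=3$, $\sigma=1$, and $\tilde p=\frac12$. Its last column is the interval
\[
\frac{\E[SX;X\in W]^2}{P(X\in W)}\le\DD(r)\le\DI(r)\le\E[X^2;X\in W].
\]
The first inequality follows from Theorem \ref{thm:pdd} and Cauchy--Schwarz. In all three rows, a privatizer that never sees $Y$ beats the PDD mechanism of Theorem 4 of \cite{huang}.

\begin{table}[ht]
\centering
\caption{Distortion needed for a given accuracy, in the original units}\label{tab}
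\begin{tabular}{ccccc}
\toprule
$W$ & Accuracy & PDI, \cite[Thm.~2]{huang} & PDD, \cite[Thm.~4]{huang} & Both optima lie in\\
\midrule
$(-2,2)$ & 0.921 & 3.53 & 2.01 & $[0.34,\,0.38]$\\
$(-3,3)$ & 0.750 & 18.8 & 5.19 & $[2.42,\,2.61]$\\
$(-4,4)$ & 0.579 & 224 & 7.84 & $[6.18,\,6.72]$\\
\bottomrule
\end{tabular}
\end{table}

\section{Concluding Remarks}\label{sec:end}
The optimal Gaussian-mixture mechanisms found here hide $Y$ completely near the decision boundary and leave all other records intact. They are optimal for the average accuracy used in GAP, and they give no protection to an individual record outside the windows.

Three exact problems remain open: the PDI game at inadmissible gains, the PDI game with unequal variances, and both games at fixed gain when $\mu$ is not an eigenvector of $\Sigma$. We have not studied whether adversarial training finds the mechanisms above.

\appendix
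\section{Proofs of Theorems \ref{thm:hpdd} and \ref{thm:hpdi}}\label{app:finite}
\begin{proof}[Proof of Theorem \ref{thm:hpdd}]
Put $A=P_0-r$. For a mechanism with gain at least $r$, the numbers $t_x=\max_yP(\hat X=x,Y=y)$ sum to at most $A$. Since $P(\hat X=X=x,Y=y)\le t_x$,
\[
P(\hat X\ne X)\ge\sum_j\sum_x(p_j(x)-t_x)_+\ge\sum_j(A_j-A)_+ .
\]
Conversely, set $p_j=0$ for $j$ beyond the alphabet size of $Y$. Choose $j$ and $s\in[0,1]$ with $A=sA_j+(1-s)A_{j+1}$, and put $t_x=sp_j(x)+(1-s)p_{j+1}(x)$. For each $y$, move the mass of $(x,y)$ in excess of $t_x$ to cells $(x',y)$, filling none above $t_{x'}$. There is room because $\sum_xt_x=A\ge P(Y=y)$. The accuracy is then at most $A$, and the mass moved is $\sum_{i\le j}(A_i-A)=\sum_i(A_i-A)_+$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hpdi}]
For a PDI mechanism put $\phi(x)=P(\hat X\ne X\mid X=x)$. Then
\[
V(g)\ge\E[\eta(X)\operatorname{sgn}\Delta(\hat X)]\ge V_0-2\E[\phi(X)|\eta(X)|],
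\]
so the gain is at most $r:=\min\{R(D),\rmax\}$.

Conversely, choose $\phi$, vanishing where $\Delta=0$, with $\E\phi\le D$ and $\E[\phi|\eta|]=r$. Let $M_\pm$ and $r_\pm$ be the sums of $|\Delta|$ and of $\phi|\Delta|$ over $\mathcal X_\pm=\{\pm\Delta>0\}$. With probability $\phi(x)$, replace $x\in\mathcal X_\pm$ by a point of $\mathcal X_\mp$ drawn with weights $(1-\phi)|\Delta|$. These weights total $M_\mp-r_\mp$, which is at least $r_\pm$ because $r_++r_-=r\le\min\{M_+,M_-\}$. So the draw is defined whenever it is needed, and no cell has the sign of its imbalance reversed. Hence $V(g)=(M_+-r)+(M_--r)=V_0-2r$.
\end{proof}

\section{Proof of Theorem \ref{thm:pdi}}\label{app:pdi}
Put $\ell_{z,\kappa}(x)=x-z-\kappa\tanh x$. This function is strictly increasing if $\kappa\le1$. If $\kappa>1$, it is convex on $[0,\infty)$, and it increases, decreases, and increases again, turning where $\cosh^2x=\kappa$. So it has at most three zeros. If it has three, $x_1<x_2<x_3$, then $x_1<0<x_3$ and its derivative has signs $+,-,+$ there.

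\begin{Lemma}\label{lem:three}
If $\ell=\ell_{z,\kappa}$ has zeros $x_1<x_2<x_3$, then
\[
\frac{x_3-x_1}{|\ell'(x_3)|}>\frac{x_2-x_1}{|\ell'(x_2)|}.
\]
\end{Lemma}
\begin{proof}
Put $\alpha=x_2-x_1$, $\beta=x_3-x_2$, and $\gamma=\alpha+\beta$. For $i\ne j$, the relation $x_j-x_i=\kappa(\tanh x_j-\tanh x_i)$ reads $\cosh x_i\cosh x_j=\kappa\psi(x_j-x_i)$. Solving for $\cosh^2x_2$ and $\cosh^2x_3$ gives
\[
|\ell'(x_2)|=\frac{\psi(\gamma)}{\psi(\alpha)\psi(\beta)}-1,\qquad |\ell'(x_3)|=1-\frac{\psi(\alpha)}{\psi(\beta)\psi(\gamma)}.
\]
The claim $\gamma|\ell'(x_2)|>\alpha|\ell'(x_3)|$ is therefore equivalent to
\[
\alpha\sinh^2\gamma+\gamma\sinh^2\alpha>(\alpha+\gamma)\psi(\beta)\sinh\alpha\sinh\gamma .
\]
With $s=\alpha+\gamma>\beta$, the left side minus the right side equals $\frac s2G(s)$, where
\[
G(s)=\cosh s\cosh\beta-1-\beta\psi(s)\sinh\beta-\psi(\beta)(\cosh s-\cosh\beta).
\]
We have $G(\beta)=0$ and $G'(s)=\beta\sinh\beta\,\sinh s\,(\Lambda(\beta)-\Lambda(s))$, where
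\begin{equation}\label{eq:Lambda}
\Lambda(s)=\frac{s\coth s-1}{s^2}=\sum_{n\ge1}\frac2{s^2+n^2\pi^2}.
\end{equation}
Since $\Lambda$ is strictly decreasing on $(0,\infty)$, we get $G(s)>0$ for $s>\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pdi}]
The window is bounded because $r<\rmax$. The hypotheses are preserved by reflecting $x$ and exchanging the labels, and we use this symmetry freely. The extrema defining $z_\pm$ are attained by coercivity in $\kappa$. The function $x-\kappa\tanh x$ takes both signs near $0$ for every $\kappa$, so $z_-<0<z_+$.

\medskip\noindent\textit{\textbf{Step 1}: balanced lines.} Define
\[
B(z,\kappa)=\int_W\mathbf 1\{\ell_{z,\kappa}(x)>0\}\,\Delta(x)\,dx .
\]
This function is continuous. It is nonincreasing in $\kappa$, because raising $\kappa$ removes positive points from $\{\ell_{z,\kappa}>0\}$ and adds negative ones. It tends to $\mp r$ as $\kappa\to\pm\infty$, uniformly for bounded $z$. So $B(z,\cdot)$ has a zero $\kappa$.

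Let $z\in(z_-,z_+)$. Then $\ell_{z,\kappa}$ takes both signs on $W$. A single sign change at $x_0\in W$ would give $B=\pm\int_{x_0}^b\Delta\ne0$. Hence $\kappa>1$, and there are three simple zeros $x_1<x_2<x_3$, of which $x_2$ and at least one other lie in $W$. That other zero is nonzero and moves with $\kappa$, so $B(z,\cdot)$ is strictly decreasing at $\kappa$. Thus the zero $\kappa(z)$ is unique. It is bounded in $z$, and hence continuous. Write $\ell_z=\ell_{z,\kappa(z)}$.

If $x_2\le0$, then $x_3\in W$, since otherwise $B=\int_{(x_1,x_2)\cap W}\Delta<0$. By symmetry, $x_1\in W$ if $x_2\ge0$.

\medskip\noindent\textit{\textbf{Step 2}: the extreme lines.} Let $\kappa_+\ge1$ be a limit point of $\kappa(z)$ as $z\uparrow z_+$, so that $B(z_+,\kappa_+)=0$. Let $\kappa^*$ attain the minimum defining $z_+$, so that $\ell_{z_+,\kappa^*}\le0$ on $W$. The two functions $\ell_{z_+,\kappa_+}$ and $\ell_{z_+,\kappa^*}$ differ by a multiple of $\tanh x$. So the open set $W\cap\{\ell_{z_+,\kappa_+}>0\}$ lies on one side of $0$. Its $\Delta$-integral vanishes, so it is empty.

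We claim that $\ell_{z_+,\kappa_+}(b)=0$. Otherwise the function is negative at $0$ and $b$, and hence on $[0,b]$ by convexity. Lowering $\kappa_+$ slightly would then make it negative on $[a,b]$, contrary to the definition of $z_+$. Thus $\kappa_+=(b-z_+)/\tanh b$. With the symmetric statement, $\kappa$ extends continuously to $[z_-,z_+]$, we have $a<z_-$ and $z_+<b$, and
\begin{equation}\label{eq:ends}
\ell_{z_+}\le0\le\ell_{z_-}\ \text{on }[a,b],\qquad \ell_{z_+}(b)=\ell_{z_-}(a)=0 .
\end{equation}
By convexity, $b$ is the only nonnegative zero of $\ell_{z_+}$. So $x_3(z)\to b$ as $z\uparrow z_+$, and likewise $x_1(z)\to a$ as $z\downarrow z_-$.

\medskip\noindent\textit{\textbf{Step 3}: nestedness.} We show that $x_1$ and $x_3$ strictly increase with $z$, while $x_2$ strictly decreases. Fix $z\in(z_-,z_+)$ and put $t_i=\tanh x_i$. Change $z$ by a small $\delta$, and let $\epsilon$ be the resulting change in $\kappa$. The zero $x_i$ moves by
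\[
\frac{\delta+t_i\epsilon}{\ell_z'(x_i)}+o(|\delta|+|\epsilon|).
\]
Let $\omega_i\in[0,1]$ be the fraction of the segment between its old and new positions that lies in $W$, with $\omega_i=1$ if it does not move. Then $\omega_i=1$ for small $\delta$ if $x_i\in W$. Put $w_i=\omega_if(x_i)/|\ell_z'(x_i)|$. Since $B$ stays zero and $\Delta(x_i)=f(x_i)t_i$,
\[
\sum_iw_it_i(\delta+t_i\epsilon)=o(|\delta|+|\epsilon|).
\]
By Step 1, $\sum_iw_it_i^2$ is bounded away from $0$ as $\delta\to0$. It follows that $\epsilon=O(\delta)$ and
\begin{equation}\label{eq:N}
\delta+t_j\epsilon=\frac{N_j}{\sum_iw_it_i^2}\,\delta+o(\delta),\qquad N_j=\sum_iw_it_i(t_i-t_j).
\end{equation}
It suffices to bound each $N_j$ below by a positive number independent of $\delta$.

By symmetry assume $x_2\le0$. Then $t_1<t_2\le0<t_3$ and $\omega_2=\omega_3=1$. All terms of $N_2$ and $N_3$ are nonnegative. In $N_2$ the term $i=3$ is positive. In $N_3$ the term $i=2$ is positive if $x_2<0$. If $x_2=0$, then $\omega_1=1$ and the term $i=1$ is positive. Finally, $\kappa(t_i-t_1)=x_i-x_1$ gives
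\begin{equation}\label{eq:N1}
\kappa N_1=\Delta(x_3)\frac{x_3-x_1}{|\ell_z'(x_3)|}-|\Delta(x_2)|\frac{x_2-x_1}{|\ell_z'(x_2)|}.
\end{equation}
From $\ell_z'(x_2)<0$ we get $\cosh^2x_2<\kappa=\cosh x_2\cosh x_3/\psi(x_3+|x_2|)$, that is, $|x_2|<\tau(x_3)$. So $|\Delta(x_2)|\le\Delta(x_3)$ by \eqref{eq:adm}, and Lemma \ref{lem:three} gives $N_1>0$.

This proves the monotonicity. With the limits in Step 2, it gives $a<x_1$ and $x_3<b$. The equation $B=0$ is then the equation in (a), which proves (a).

\medskip\noindent\textit{\textbf{Step 4}: the mechanism.} We have $\{\ell_z>0\}=(x_1,x_2)\cup(x_3,\infty)$. By Step 3, $\ell_{z'}(x)\ge0$ implies $\ell_z(x)>0$ whenever $z_-<z<z'<z_+$. Extend $\kappa$ continuously to $\mathbb R$ by constants. For $x\in[a,b]$, this implication and \eqref{eq:ends} show that $z\mapsto\ell_z(x)$ changes sign exactly once, from $+$ to $-$, at a point $Z(x)\in[z_-,z_+]$. It has no other zero except possibly $z_\pm$. If $Z(x)=z_\pm$, then $x$ is one of the finitely many zeros of $\ell_{z_\pm}$. This proves (b).

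For $z\in(z_-,z_+)$ we have $\E[S;X\in W,Z(X)>z]=B(z,\kappa(z))=0$. So the mechanism in (c) hides $W$ and has gain $r$.

\medskip\noindent\textit{\textbf{Step 5}: optimality.} Let $\tilde H'=2\kappa$. Choose the additive constant in $\tilde H$, and $\lambda>0$, so that
\[
\tilde H(z_+)+\frac{(b-z_+)^2}{\tanh b}=\lambda,\qquad \tilde H(z_-)+\frac{(a-z_-)^2}{\tanh a}=-\lambda .
\]
Then $\tilde H$ is increasing and $|\tilde H|<\lambda$ on $[z_-,z_+]$. Also $\tilde H(b)=\tilde H(z_+)+2(b-z_+)^2/\tanh b>\lambda$, and likewise $\tilde H(a)<-\lambda$. Let $H$ be $\tilde H$ clipped to $[-\lambda,\lambda]$. Outside $W$ we have $H=\lambda\operatorname{sgn}\Delta$. Since the mechanism hides $W$, it satisfies $\E[SH(\hat X)]=\lambda V(g)$.

It remains to check the minimization in Proposition \ref{prop:cert}. By symmetry take $x>0$. Put $J_x(z)=(z-x)^2/\tanh x+H(z)$, and define $\tilde J_x$ in the same way from $\tilde H$. Then
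\begin{equation}\label{eq:J}
\tilde J_x'(z)=-\frac{2\ell_z(x)}{\tanh x},\qquad J_x(z)\ge\min\Big\{\tilde J_x(z),\ \lambda+\frac{(z-x)^2}{\tanh x}\Big\}.
\end{equation}
We also use that, for fixed $z>0$, the function
\begin{equation}\label{eq:mono}
x\mapsto\frac{(x-z)^2}{\tanh x}=(x-z)\Big(1-\frac zx\Big)\frac x{\tanh x}
\end{equation}
is strictly increasing on $[z,\infty)$.
\begin{itemize}
\item Let $0<x<b$. By Step 4, $Z(x)$ is the unique minimizer of $\tilde J_x$. The minimum is below $\lambda$. Indeed, $\tilde J_x(x)<\lambda$ if $x\le z_+$, and otherwise $\tilde J_x(z_+)<\tilde J_b(z_+)=\lambda$ by \eqref{eq:mono}. Since $J_x=\tilde J_x$ at $Z(x)$, \eqref{eq:J} shows that $Z(x)$ uniquely minimizes $J_x$.
\item Let $x\ge b$. Since $x_3<b$, we have $\ell_z(x)>0$ for $z\in(z_-,z_+)$, and hence $\ell_z(x)\ge0$ for all $z\le z_+$. So $\tilde J_x$ is nonincreasing up to $z_+$. For $x=b$ it increases afterwards, so $\tilde J_b\ge\lambda$. Now let $x>b$. On $[z_+,b]$ we have $\tilde J_x>\tilde J_b\ge\lambda$ by \eqref{eq:mono}, and on $[b,\infty)$ we have $\tilde J_x\ge\tilde H>\lambda$. So $\tilde J_x>\lambda$ everywhere. Since $J_x(x)=\lambda$, \eqref{eq:J} shows that $x$ uniquely minimizes $J_x$.
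\end{itemize}
Proposition \ref{prop:cert} now gives (c).
\end{proof}

\textit{Remark:} Admissibility was used only to show $N_1>0$. Let $\tilde p=\frac12$, so that $a=-b$, and let $b$ be large. The function $\ell_{z_+}$ vanishes somewhere in $[-b,0)$, since otherwise raising $\kappa_+$ would contradict the definition of $z_+$. As $\ell_{z_+}(-b)=-2z_+$, this is a double zero $-v$, where $v=\tau(b)\sim\frac12\ln b$. As $z\uparrow z_+$, both $x_1$ and $x_2$ tend to $-v$, and \eqref{eq:N1} tends to $\Delta(b)(b+v)/\ell_{z_+}'(b)-\Delta(v)/\tanh v$. By \eqref{eq:units}, this is negative for large $b$. So both $x_1$ and $x_2$ decrease to $-v$, and (b) fails.

\section{Proof of Proposition \ref{prop:range}}\label{app:range}
\begin{proof}
Comparing power series gives $\psi(3u/2)\cosh(u/2)=(\sinh2u+\sinh u)/(3u)\ge\cosh u$, because $2^{2n+1}+1\ge3(2n+1)$. Hence $\tau=\tau(u)\le u/2$. Since $x/\tanh x$ is increasing and $\Lambda\le\frac13$ in \eqref{eq:Lambda},
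\begin{equation}\label{eq:tau}
\sinh^2\tau=\frac{u+\tau}{\tanh u+\tanh\tau}-1\le u\coth u-1\le\frac{u^2}3 .
\end{equation}
So for $u,v$ as in \eqref{eq:adm},
\begin{equation}\label{eq:ratio}
\frac{|\Delta(u)|}{|\Delta(v)|}\ge\sqrt3\,\psi(u)\exp\Big(-\frac{u^2+3|\theta u|}{2m^2}\Big).
\end{equation}

(a) The right side of \eqref{eq:ratio} exceeds $1$ near $u=0$, so $r_*>0$. Choose $u_0$ such that $\psi(u)\ge e^{4|u|/5}$ for $|u|\ge u_0$. For large $m$, the right side exceeds $1$ both for $|u|\le u_0$ and for $u_0\le|u|\le3m^2/2$. The two components are $\mathcal N(\theta\pm m^2,m^2)$ in the present units. So the integrals of $|\Delta|$ over $(0,3m^2/2)$ and $(-3m^2/2,0)$ tend to $\tilde p$ and $1-\tilde p$. As $\rmax\le\min\{\tilde p,1-\tilde p\}$, the claim follows.

(b) For $\theta=0$ we have $\Delta(u)\propto uL(u^2)$, where
\begin{equation}\label{eq:L}
L(\rho)=e^{-\rho/(2m^2)}\psi(\sqrt\rho)=e^{-\rho/(2m^2)}\prod_{n\ge1}\Big(1+\frac\rho{n^2\pi^2}\Big)
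\end{equation}
is log-concave on $[0,\infty)$. Let $\rho_1$ maximize $L$, and let $\rho_2>\rho_1$ satisfy $L(\rho_2)=L(\rho_1)/2$. If $u^2\le\rho_2$ and $|v|\le|u|/2$, then $L(v^2)\le2L(u^2)$. So \eqref{eq:adm} holds for $b=\sqrt{\rho_2}$.

The exponential function that agrees with $L$ at $\rho_1$ and $\rho_2$ has equal integrals over $(\rho_1,\rho_2)$ and $(\rho_2,\infty)$. It lies below $L$ on the first interval and above $L$ on the second. Hence this window has $r/\rmax=\int_0^{\rho_2}L\big/\int_0^\infty L\ge\frac12$.

(c) For $m=3$ we have $\sqrt3L(14^2)>1$. By log-concavity and \eqref{eq:ratio}, the inequality in \eqref{eq:adm} holds for $|u|\le14$. On $[14,15.6]$ the function $e^{-u^2/18}\sinh u$ decreases and exceeds $4$, while \eqref{eq:tau} gives $\sinh|v|<3.9$. So the window with $b=15.6$ is admissible. Its accuracy is $\frac12+\frac12(Q(2.2)-Q(8.2))<0.507$, where $Q$ is the standard Gaussian tail function.
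\end{proof}

\section{Proof of Theorem \ref{thm:bounds}}\label{app:bounds}
\begin{Lemma}\label{lem:dual}
Let $0<r<\rmax$. Let $\xi$ be continuous on $[0,\infty)$ with
\begin{equation}\label{eq:pair}
\xi(u)+\xi(v)\le\frac{(u+v)^2}{\tanh u+\tanh v}\qquad(u,v>0).
\end{equation}
Suppose that for $e\in\{|a|,b\}$ we have $\xi\le\xi(e)$ on $(0,e)$ and $\xi\ge\xi(e)>0$ on $(e,\infty)$. Then $\DI(r)\ge\int_W\xi(|x|)\,|\Delta(x)|\,dx$.
\end{Lemma}
\begin{proof}
Put $\lambda=(\xi(b)+\xi(|a|))/2$, $\xi_+=\xi-\xi(b)+\lambda$, and $\xi_-=\xi-\xi(|a|)+\lambda$. Define
\[
H(z)=\max\Big\{-\lambda,\ \sup_{u>0}\Big[\min\{\xi_+(u),\lambda\}-\frac{(u-z)^2}{\tanh u}\Big]\Big\}.
\]
Then $|H|\le\lambda$. We claim that, for $\pm x>0$ and all $z$,
\[
(z-x)^2+H(z)\tanh x\ge|\tanh x|\min\{\xi_\pm(|x|),\lambda\}.
\]
For $x>0$ this holds by definition. For $x=-v<0$ it follows from
\[
\frac{(u-z)^2}{\tanh u}+\frac{(v+z)^2}{\tanh v}\ge\frac{(u+v)^2}{\tanh u+\tanh v}\ge\xi_+(u)+\xi_-(v).
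\]
Take expectations for a PDI mechanism with gain at least $r$. The left side is at most $\E(\hat X-X)^2+\lambda(V_0-2r)$. The right side equals $\int_W\xi(|x|)|\Delta|+\lambda(V_0-2r)$, because the shifts in $\xi_\pm$ are opposite and both halves of $W$ have $|\Delta|$-mass $r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bounds}]
Replacing $X\in W$ by $0$ hides $W$, which gives the upper bound. For the lower bounds we may assume $r<\rmax$, by monotone convergence. If $u\ge v>0$, then
\[
\frac{(u+v)^2}{\tanh u+\tanh v}\ge\frac{u^2+2uv}{2\tanh u}\ge\frac{u^2}{2\tanh u}+\frac{v^2}{\tanh v}.
\]
So Lemma \ref{lem:dual} applies to $\xi(u)=u^2/(2\tanh u)$ and gives $C(r)/2$.

Every function $\xi(u)=2\kappa u-\kappa^2\tanh u$ satisfies \eqref{eq:pair}, since $2\kappa s-\kappa^2t\le s^2/t$ for $t>0$. For $\kappa=1$ it is increasing, and $\xi(u)\tanh u\sim u^2$ as $u\to0$. This gives $\DI(r)\sim C(r)$.

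Now let $\tilde p=\frac12$. Let $\nu$ be the law with density proportional to $u\Delta(u)$ on $(0,b)$. Put $q(u)=u/\tanh u$ and $\kappa=1/\E_\nu[1/q]\le q(b)$. The corresponding $\xi$ is convex, with $\xi(0)=0<\xi(b)$. So the lemma applies, and it gives
\[
\DI(r)\ge\frac{\big(\int_Wx\Delta\big)^2}{\int_W\eta\Delta}=\frac{C(r)}{\E_\nu[q]\,\E_\nu[1/q]}.
\]
For independent $u,u'\sim\nu$, the last denominator is $\frac12\E[q(u)/q(u')+q(u')/q(u)]$. Since $1\le q(u)/q(u')\le u/u'$ for $u\ge u'$, it is at most
\[
\E_\nu[u]\,\E_\nu[1/u]=\frac{\E U}{(\E\sqrt U)^2},
\]
where $U$ has the log-concave density proportional to \eqref{eq:L} on $(0,b^2)$.

We finish with the classical comparison to an exponential law \cite{barlow}. Let $U'$ be exponential with $\E\sqrt{U'}=\E\sqrt U$. The function $P(U>\rho)$ is log-concave, so $h(\rho)=P(U>\rho)-P(U'>\rho)$ changes sign once, from $+$ to $-$. Since $\int_0^\infty h(\rho)\rho^{-1/2}d\rho=0$, we get $\int_0^\infty h\le0$. Thus $\E U\le\E U'=\frac4\pi(\E\sqrt U)^2$.
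\end{proof}

\section{Proof of Theorem \ref{thm:pdd}}\label{app:pdd}
\begin{proof}
On $W_c(\rho)$ we have
\begin{equation}\label{eq:T}
F_1(T(x))-F_1(x)=\pm\Big(\rho-\Big|\int_c^x\Delta\Big|\Big),
\end{equation}
with the plus sign if $\Delta$ passes from negative to positive at $c$. So $T(x)-x$ has that sign, vanishes at finite endpoints, and grows in absolute value with $\rho$. By monotone and dominated convergence, $\lambda_c$ is continuous and strictly increasing with values in $[0,\infty]$. It vanishes at $\rho=0$ and is finite for bounded windows.

Suppose there are two crossings $c<c'$. Let $M_1,M,M_2$ be the integrals of $|\Delta|$ over the three intervals they determine, from left to right. Then $\rmax=\min\{M,M_1+M_2\}$. On an unbounded window, Gaussian tail asymptotics give $T(x)/x\to\sigma_1/\sigma_0\ne1$, so its value of $\lambda$ is infinite. Consider $\lambda_c(\rho)-\lambda_{c'}(r-\rho)$ for $\max\{0,r-M_2\}\le\rho\le\min\{r,M_1\}$. At the left end, either the first term vanishes or the second is infinite, so the difference is negative. Likewise it is positive at the right end. Hence the split exists and is unique. The windows are bounded, and they are disjoint because $r<M$. Both masses increase with $r$, since one of them must and the two values of $\lambda$ agree.

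In either case, write $\lambda=\lambda_c(r_c)$. On each window, $T$ carries $f_0\,dx$ to $f_1\,dx$. So the mechanism hides the windows, has gain $r$, and has distortion $\sum_cE_c(r_c)$.

The map $x\mapsto z=(x+T(x))/2$ is an increasing homeomorphism of $\mathbb R$. Define $H$, up to a constant, by $H'(z)=T(x)-x$. It is constant between the windows and monotone across each, where it changes by
\[
\int_a^b(T(x)-x)\Big(1+\frac{T'(x)-1}2\Big)dx=\int_a^b(T(x)-x)\,dx=\pm2\lambda,
\]
with the sign in \eqref{eq:T}. We can therefore arrange that $H=\lambda\operatorname{sgn}\Delta$ outside the windows. Then $|H|\le\lambda$ and $\E[SH(\hat X)]=\lambda V(g)$.

The derivative of $(z-X)^2+SH(z)$ in $z$ is $2(x-X)$ if $S=-1$, and $2(T(x)-X)$ if $S=1$. It is strictly increasing and vanishes at the stated output. Proposition \ref{prop:cert} now applies.

At $r=\rmax$ the limiting windows are still disjoint, and the mechanism hides them. By monotone convergence its distortion is $\lim_{r\uparrow\rmax}\DD(r)\le\DD(\rmax)$, so it is optimal.
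\end{proof}

\section{Proof of Theorem \ref{thm:vector}}\label{app:vector}
\begin{proof}
First let $d=1$, and put $\varepsilon=(2r/(kf_*))^{1/2}$. We have $\Delta(c+s)=kf_*s+O(s^2)$, so the window has endpoints $c\pm\varepsilon+O(\varepsilon^2)$. Replacing its points by $c$ costs $(1+o(1))\frac23f_*\varepsilon^3$, which is asymptotic to $\DI(r)$ by Theorem \ref{thm:bounds}. Since $f_1(c)=f_*/2$, \eqref{eq:T} gives $T(c+s)-(c+s)=k(\varepsilon^2-s^2)+O(\varepsilon^3)$. Hence
\[
\DD(r)\sim\frac{f_*k^2}4\int_{-\varepsilon}^{\varepsilon}(\varepsilon^2-s^2)^2ds=\frac4{15}k^2f_*\varepsilon^5 .
\]
The expansions of these two costs are uniform over compact sets of model parameters.

In general, $\eta(X)=\tanh(k(X_w-c))$, so $X$ and $Y$ are independent given $X_w$. A mechanism for $X$ therefore yields one of the same class for $X_w$: draw $X$ given $X_w$, apply the mechanism, and release $w^\top\hat X$. This increases neither distortion nor accuracy, and $P_0$ is the same. So the scalar curves are lower bounds.

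Put $X_\perp=X-X_ww$. If $\mu$ is an eigenvector of $\Sigma$, then $X_\perp$ is independent of $(X_w,Y)$. Keeping $X_\perp$ and privatizing $X_w$ then gives equality.

For general $\Sigma$, given $X_\perp=v$, the pair $(X_w,Y)$ is a translated equal-variance scalar mixture with the same $k$ and $c$. Let $f(c|v)$ be its density at $c$. Fix a large closed ball $\mathcal B$, and put $f_{\mathcal B}=\E[f(c|X_\perp);X_\perp\in\mathcal B]$. If $X_\perp=v\in\mathcal B$, keep $X_\perp$ and apply to $X_w$ the scalar mechanism above with gain $rf(c|v)/f_{\mathcal B}$. Otherwise release $X$. The total gain is $r$. By uniformity, the distortion has the stated asymptotics with $f_{\mathcal B}$ in place of $f_*$. Since $f_{\mathcal B}\uparrow f_*$ as $\mathcal B$ grows, the upper bounds follow.

Finally, let $a_y(t)$ be the probability that $Y=y$ and $\operatorname{sgn}(X_w+t-c)=S$. These functions have bounded first and second derivatives, and $a_0+a_1$ attains its maximum $P_0$ at $0$. If $N$ is independent of $X$ given $Y$, the adversary achieves at least $\sum_y\E[a_y(w^\top N)\mid Y=y]$. So $r=O((\E\|N\|^2)^{1/2})$. If $N$ is also independent of $Y$, the first-order terms cancel, and $r=O(\E\|N\|^2)$.
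\end{proof}

\begin{thebibliography}{99}
\bibitem{huang} C. Huang, P. Kairouz, X. Chen, L. Sankar, and R. Rajagopal. Context-aware generative adversarial privacy. arXiv:1710.09549, 2017.
\bibitem{kairouz} P. Kairouz, J. Liao, C. Huang, M. Vyas, M. Welfert, and L. Sankar. Generating fair universal representations using adversarial models. arXiv:1910.00411.
\bibitem{shamai} S. Shamai and S. Verd\'u. Worst-case power-constrained noise for binary-input channels. \textit{IEEE Trans. Inf. Theory}, 38(5):1494--1511, 1992.
\bibitem{asoodeh} S. Asoodeh, M. Diaz, F. Alajaji, and T. Linder. Estimation efficiency under privacy constraints. arXiv:1707.02409.
\bibitem{rassouli} B. Rassouli and D. G\"und\"uz. On perfect privacy. arXiv:1712.08500.
\bibitem{renner} R. Renner and S. Wolf. Smooth R\'enyi entropy and applications. In \textit{Proc. IEEE ISIT}, 2004.
\bibitem{chzhen} E. Chzhen, C. Denis, M. Hebiri, L. Oneto, and M. Pontil. Fair regression with Wasserstein barycenters. arXiv:2006.07286.
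\bibitem{legouic} T. Le Gouic, J.-M. Loubes, and P. Rigollet. Projection to fairness in statistical learning. arXiv:2005.11720.
\bibitem{divol} V. Divol and S. Gaucher. Demographic parity in regression and classification within the unawareness framework. arXiv:2409.02471.
\bibitem{chiappori} P.-A. Chiappori, R. J. McCann, and B. Pass. Multi- to one-dimensional optimal transport. \textit{Comm. Pure Appl. Math.}, 70, 2017.
\bibitem{lince} M. Generali Lince, V. Divol, R. Flamary, S. Gaucher, and P. Loiseau. Geometry of relaxed fair regression: a unified framework for aware and unaware settings. arXiv:2605.28233, 2026.
\bibitem{rayo} L. Rayo and I. Segal. Optimal information disclosure. \textit{J. Polit. Econ.}, 118, 2010.
\bibitem{caffarelli} L. Caffarelli and R. J. McCann. Free boundaries in optimal transport and Monge--Amp\`ere obstacle problems. \textit{Ann. of Math.}, 171, 2010.
\bibitem{xie} L. Xie, R. Gao, and Y. Xie. Robust hypothesis testing with Wasserstein uncertainty sets. arXiv:2105.14348.
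\bibitem{bhagoji} A. N. Bhagoji, D. Cullina, and P. Mittal. Lower bounds on adversarial robustness from optimal transport. arXiv:1909.12272.
\bibitem{pydi} M. S. Pydi and V. Jog. Adversarial risk via optimal transport and optimal couplings. arXiv:1912.02794.
\bibitem{barlow} R. E. Barlow, A. W. Marshall, and F. Proschan. Properties of probability distributions with monotone hazard rate. \textit{Ann. Math. Statist.}, 34, 1963.
\end{thebibliography}
\end{document}
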